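# A Short Proof of the Error Bound for Aggregating Crowdsourced Binary Ratings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we revisit the estimation of user reliabilities from noisy answers to binary questions. Dalvi, Dasgupta, Kumar, and Rastogi (WWW 2013) showed that a ratio of two eigenvectors solves this problem on an arbitrary user–item graph, with an error controlled by the graph's expansion. We give a self-contained proof of their theorem from two short lemmas. One counts closed walks, and the other is an inequality for a pair of vectors. The proof invokes neither a matrix concentration theorem nor an eigenvector perturbation theorem. It also removes the spectral hypothesis of the original result, lowers its constant from 10 to 4, and squares its rate on regular expanders when the average reliability is bounded below.

**Keywords:** Crowdsourcing, spectral methods, trace method

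## 1. INTRODUCTION

A crowdsourcing platform collects answers from people whose accuracy it does not know, on questions whose true answers it does not know either. What it can observe is how often two users agree. Whether these agreements reveal who is reliable depends on the graph recording who answered what, and the platform often has little say in that graph.

Dalvi et al. [5] gave a guarantee for arbitrary graphs. Their estimator divides the top eigenvector of the agreement matrix, entry by entry, by that of the co-rating matrix. Their main theorem [5, Theorem 5.12], specialized to regular graphs in [5, Theorems 4.1 and 5.13], bounds the error of this estimate in terms of the spectrum of the graph.

Their proof has ten lemmas and imports two further results. Four lemmas prove concentration of the agreement matrix using the matrix bounded difference inequality [13], which in turn rests on Lieb's concavity theorem. The other six locate the top two eigenvalues and the top eigenvector of an intermediate matrix, and transfer this information to the data through a perturbation lemma from [9].

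**Main results.** We prove the theorem from two observations.

First, the graph parameter $\rho$ in the bound counts something. Suppose a walk leaves a user for an item that it will visit again later. Then $\rho$ bounds the number of ways to choose that item together with both exits from it. Concentration follows directly from this count.

Second, the estimator is computed from a best rank-one approximation $yy^t$ of the agreement matrix. We compare it with the ideal rank-one matrix $xx^t$ and bound the product $\|y-x\|\,\|y+x\|$. Since $x$ and $y$ are never normalized, no eigenvalue gap has to be established.

The outcome, Theorem 5.3, is stronger than the original. On good regular expanders with user degree $D$, item degree $\Delta$, and average reliability bounded below, it improves the error from $\tilde O(1/\Delta+1/\sqrt D)$ to $\tilde O(1/\Delta^2+1/D)$ for the same algorithm. We do not treat the separate application to item qualities on random graphs [5, Theorem 4.2].

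## 2. RELATED WORK

The model is the one-coin case of that of Dawid and Skene [6]. Ghosh et al. [9] and Karger et al. [10] analyzed spectral and message-passing methods on complete or random graphs. After [5], Zhang et al. [15], Bonald and Combes [3], and Ma et al. [11] obtained guarantees for other estimators under other assumptions. Foucart et al. [8] studied a related reweighted low-rank projection for matrix completion from a fixed pattern.

The closest work is [5] itself, and we know of no other proof of its theorem. From it we keep the parameter $\rho$, the splitting of the co-rating matrix into its top component and a remainder, and the treatment of the diagonal.

Our tools also have precedents. Symmetrizing and then pairing equal indices in a trace moment is classical; Buchholz [4] uses pairings to prove the noncommutative Khintchine inequality. Up to constants, Lemma 5.1 could be deduced from that inequality, or from the more elementary treatments of Oliveira [12] and Tropp [14]. Those proofs need trace inequalities for noncommuting matrices, whereas here a direct count suffices.

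Comparing a best low-rank approximation with a competitor by the triangle inequality is standard (see, e.g., [1]). The product $\|y-x\|\,\|y+x\|$ is used as an error measure in phase retrieval by Eldar and Mendelson [7], and its connection with $yy^t-xx^t$ is known there (see Balan and Zou [2]). Our contribution is the count in terms of $\rho$ and the observation that these devices give the whole theorem.

## 3. PROBLEM DESCRIPTION

We follow the notation of [5]. There are $m$ items, indexed by $i$, and $n$ users, indexed by $j$ and $k$. A fixed nonzero matrix $G\in\{0,1\}^{m\times n}$ has $G_{ij}=1$ when user $j$ rates item $i$. We also regard $G$ as a bipartite graph.

### 3.1 Rating generation model

Item $i$ has a quality $q_i\in\{-1,1\}$, and user $j$ has a reliability $w_j\in[-1,1]$. The rating matrix $U$ has independent entries. If $G_{ij}=0$, then $U_{ij}=0$. Otherwise $U_{ij}$ equals $q_i$ with probability $(1+w_j)/2$ and $-q_i$ with the remaining probability. Thus
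$$\mathbb E[U_{ij}]=G_{ij}q_iw_j,\qquad U_{ij}^2=G_{ij}. \tag{1}$$

### 3.2 Problem definition

The task is to estimate $w$ from $U$. The parameters $(q,w)$ and $(-q,-w)$ give the same distribution of ratings, so $w$ can be recovered only up to one global sign. Accordingly,
$$\mathrm{error}(\hat w)=\min_{\sigma=\pm1}\frac1n\|\sigma\hat w-w\|^2 .$$
This sign is implicit in [5]; see Section 5.3.

## 4. TECHNIQUES

### 4.1 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\oslash$ for entrywise division. For a positive semidefinite matrix $B$ with top eigenvalue $\lambda$ and corresponding unit eigenvector $u$, the scaled top eigenvector is $v_1(B)=\sqrt\lambda\,u$. It satisfies
$$\|B-v_1(B)v_1(B)^t\|\le\|B-xx^t\|\quad\text{for all }x, \tag{2}$$
which is how [5] defines it. Indeed, the left side is the second eigenvalue of $B$, and the span of the top two eigenvectors contains a unit vector orthogonal to $x$. (In dimension one the left side is zero.)

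Let $d_j$ and $\delta_i$ be the degrees of user $j$ and item $i$. Fix a failure probability $\delta\in(0,1)$ and put
$$D=\max_j d_j,\qquad \rho=\max_j\sum_i G_{ij}\delta_i^2,\qquad L=\ln(n/\delta).$$

The *agreement matrix* is $A=U^tU$, and the *co-rating matrix* is $M=G^tG$. Let $\mu_1\ge\mu_2$ be the top two eigenvalues of $M$, and let $g$ be its unit top eigenvector. As in [5], we take $g_{\min}=\min_j g_j$ to be positive; this holds whenever $G$ is connected. Finally, let
$$W=\mathrm{diag}(w),\qquad \tau=\|Wg\|,\qquad \bar w^2=\|w\|^2/n .$$

### 4.2 Algorithm

By (1), we have $\mathbb E[A_{jk}]=w_jM_{jk}w_k$ for $j\ne k$, while $A_{jj}=M_{jj}=d_j$. Hence
$$\mathbb E A=WMW+\mathrm{diag}\big(d_j(1-w_j^2)\big). \tag{3}$$
If $M$ is close to $\mu_1gg^t$, this suggests that $v_1(A)$ is close to $\pm\sqrt{\mu_1}\,Wg$. Dividing by $v_1(M)=\sqrt{\mu_1}\,g$ should then leave $\pm w$.

> **Algorithm 1 (ratio of eigenvectors [5]).** Given $U$ and $G$, return $\hat w=v_1(U^tU)\oslash v_1(G^tG)$.

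The guarantee is easiest to read for $(D,\Delta)$-regular graphs, in which every user has degree $D$ and every item has degree $\Delta$. For these graphs $g$ is the uniform unit vector. The general statement is Theorem 5.3.

**THEOREM 4.1 (USER ERROR BOUND).** *Let $G$ be $(D,\Delta)$-regular, and put*
$$\gamma=\frac{\mu_2}{D\Delta}+\frac1\Delta+5\sqrt{\frac LD}.$$
*With probability at least $1-\delta$,*
$$\mathrm{error}(\hat w)\le\min\{4\gamma,\ 16\gamma^2/\bar w^2\}.$$
*In particular, $\mathrm{error}(\hat w)<34\epsilon$ on this event under the hypotheses of [5, Theorems 4.1 and 5.13], namely*
$$\Delta>\frac1{8\epsilon\bar w^2},\qquad D>\frac{256L}{\epsilon^2\bar w^2},\qquad \mu_2<\frac{\epsilon\bar w^2D\Delta}{16}.$$

Here and below, a bound with a zero denominator is read as $+\infty$.

When $\mu_2/(D\Delta)=\tilde O(1/\Delta+1/\sqrt D)$, the first term of the minimum gives the rate $\tilde O(1/\Delta+1/\sqrt D)$ of [5]. If in addition $\bar w$ is bounded below, the second term gives $\tilde O(1/\Delta^2+1/D)$.

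## 5. ANALYSIS

We first show that $A$ is close to its mean, and then that closeness of $A$ to $xx^t$ forces $v_1(A)$ to be close to $\pm x$. Together with (3), these two facts prove the theorem. The proof is complete at the end of Section 5.2. Section 5.3 compares our statement with those in [5].

### 5.1 Matrix tail bounds

**LEMMA 5.1.** *With probability at least $1-\delta$, we have $\|A-\mathbb EA\|\le5\sqrt{\rho L}$.*

PROOF. If $n=1$, then $A$ is deterministic. So let $n\ge2$. Then $L>1/2$, and $\ell=\lceil L\rceil$ satisfies $\ell\le2L$.

Let $U'$ be an independent copy of $U$, and let $A'=U'^tU'$. Then $A-A'=\sum_iY_i$, where
$$Y_i(j,k)=U_{ij}U_{ik}-U'_{ij}U'_{ik}.$$
The matrices $Y_i$ are independent, each $Y_i$ has the same distribution as $-Y_i$, and $|Y_i(j,k)|\le2G_{ij}G_{ik}$. By Jensen's inequality, and because $A-A'$ is a symmetric matrix,
$$\mathbb E\|A-\mathbb EA\|^{2\ell}\le\mathbb E\|A-A'\|^{2\ell}\le\mathbb E\,\mathrm{tr}\big[(A-A')^{2\ell}\big]=\sum\mathbb E\prod_{s=1}^{2\ell}Y_{i_s}(j_{s-1},j_s).$$
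The sum runs over closed walks $j_0,i_1,j_1,\dots,i_{2\ell},j_{2\ell}=j_0$ in $G$. Step $s$ goes from user $j_{s-1}$ through item $i_s$ to user $j_s$, who may be the same user.

If an item $i$ is used in an odd number of steps, replacing $Y_i$ by $-Y_i$ shows that the walk contributes zero. Every other walk contributes at most $4^\ell$, and its steps can be split into $\ell$ pairs so that paired steps use the same item.

Fix $j_0$ and a pairing of $\{1,\dots,2\ell\}$. We count the walks consistent with them by going through the steps in order, so that $j_{s-1}$ is known on reaching step $s$.

- If $s$ is the earlier step of its pair $\{s,s'\}$, choose the item $i_s=i_{s'}$ and *both* users $j_s$ and $j_{s'}$. The item is adjacent to $j_{s-1}$, and both users are adjacent to the item. So there are at most $\sum_iG_{ij_{s-1}}\delta_i^2\le\rho$ choices.
- If $s$ is the later step of its pair, then $i_s$ and $j_s$ have already been chosen.

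This gives at most $\rho^\ell$ walks. There are $n$ choices of $j_0$, and the number of pairings is $1\cdot3\cdots(2\ell-1)\le\ell^\ell$ by the AM–GM inequality. Since $8/25<1/e$ and $ne^{-\ell}\le\delta$, we obtain
$$\mathbb E\|A-\mathbb EA\|^{2\ell}\le n(4\ell\rho)^\ell\le n(8\rho L)^\ell\le\delta\,(25\rho L)^\ell. \tag{4}$$
Markov's inequality finishes the proof. □

### 5.2 Analysis of the estimator

**LEMMA 5.2.** *Let $B$ be positive semidefinite and let $y=\pm v_1(B)$. For every vector $x$,*
$$\|y-x\|\,\|y+x\|\le4\|B-xx^t\|.$$

PROOF. Put $a=y-x$, $b=y+x$, and $S=ab^t+ba^t=2(yy^t-xx^t)$. The triangle inequality and (2) give $\|S\|\le4\|B-xx^t\|$. Moreover,
$$\|a\|^2\|b\|^2\le\|a\|^2\|b\|^2+(a\cdot b)^2=a^tSb\le\|S\|\,\|a\|\,\|b\|,$$
so $\|a\|\,\|b\|\le\|S\|$. □

We can now prove the bound for arbitrary graphs.

**THEOREM 5.3.** *Let $\eta=\mu_2+D+5\sqrt{\rho\ln(n/\delta)}$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
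$$\mathrm{error}(\hat w)\le\frac{4\eta}{\mu_1ng_{\min}^2}\cdot\min\Big\{1,\ \frac{4\eta}{\mu_1\tau^2}\Big\}.$$

PROOF. Let $x=\sqrt{\mu_1}\,Wg$. By (3),
$$A-xx^t=W(M-\mu_1gg^t)W+\mathrm{diag}\big(d_j(1-w_j^2)\big)+(A-\mathbb EA).$$
Since $|w_j|\le1$, the first two terms have norms at most $\mu_2$ and $D$. Thus $\|A-xx^t\|\le\eta$ on the event of Lemma 5.1.

Choose $\sigma=\pm1$ so that $y=\sigma v_1(A)$ satisfies $x\cdot y\ge0$. Then $\|y+x\|$ is at least $\|y-x\|$, and also at least $\|x\|=\sqrt{\mu_1}\,\tau$. Lemma 5.2 therefore gives
$$\|y-x\|^2\le\min\Big\{4\eta,\ \frac{16\eta^2}{\mu_1\tau^2}\Big\}.$$
Finally, $\sigma\hat w_j-w_j=(y_j-x_j)/(\sqrt{\mu_1}\,g_j)$, so $\mathrm{error}(\hat w)\le\|y-x\|^2/(\mu_1ng_{\min}^2)$. □

PROOF OF THEOREM 4.1. The matrix $M$ is nonnegative, and all its row sums equal $D\Delta$. Hence $\mu_1=D\Delta$, $ng_{\min}^2=1$, and $\tau=\bar w$. Also $\rho=D\Delta^2$, so $\eta/\mu_1=\gamma$, and Theorem 5.3 gives the bound. Under the three listed hypotheses, $\bar w\le1$ yields $4\gamma<4(\epsilon/16+8\epsilon+5\epsilon/16)<34\epsilon$. □

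### 5.3 Comparison with the original statements

Theorem 5.12 of [5] assumes
$$\mu_2<\frac{\mu_1\bar w^2}{4r}-6\sqrt{\rho L}-D,\qquad\text{where } r=\frac{\max_j g_j}{g_{\min}},$$
and concludes that $\mathrm{error}(\hat w)<10\eta/(\mu_1ng_{\min}^2)$ with probability at least $1-\delta$. Theorem 5.3 gives this conclusion with 4 in place of 10, and without the assumption. The following points check that nothing is lost through a difference of conventions.

**The global sign.** The proof in [5] chooses the sign when it takes square roots in its Lemma 5.9. Such a choice is unavoidable. On a complete graph, $(q,w)=(\mathbf 1,\mathbf 1)$ and $(-\mathbf 1,-\mathbf 1)$ produce the same $U$. Every estimator thus has $\|\hat w-w\|^2/n\ge1$ on one of them, whereas the bound tends to zero as $m=n\to\infty$. If $\frac1n\sum_jw_j$ exceeds the square root of the error bound, then by Cauchy–Schwarz the correct sign is the one making $\sum_j\sigma\hat w_j$ positive.

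**Scaling and clipping.** Lemma 5.10 of [5] analyzes $\tau u\oslash g$, where $u$ is the unit top eigenvector of $A$. This differs from the algorithm's output by using the unknown scale $\tau$. Our proof covers this vector too. Orient $u$ along $y$, and let $\theta\le\pi/2$ be its angle with $x$ (the case $x=0$ is trivial). Then
$$\big\|\,\|x\|u-x\big\|^2=2\|x\|^2(1-\cos\theta)\le2\|x\|^2\sin^2\theta\le2\|y-x\|^2,$$
because $\|x\|\sin\theta$ is the distance from $x$ to the line through $y$. So the original bound holds for this vector with constant 8. Clipping either estimate to $[-1,1]^n$ can only reduce its error.

**Expected error.** Section 3.2 of [5] defines the error with an expectation, although the analysis there bounds the realized error. By (4) and Jensen's inequality, $\mathbb E\|A-\mathbb EA\|\le5\sqrt{\rho L}$. Since $\|y-x\|^2\le4\|A-xx^t\|$ for every outcome, the bound $4\eta/(\mu_1ng_{\min}^2)$ also holds in expectation.

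**The term $\mu_2/(D\Delta)$.** This term appears in [5, Theorem 5.13] but is omitted from the abbreviated form [5, Theorem 4.1]. It cannot be dropped under the listed hypotheses alone.

To see this, fix an even $K$ with $(K-1)^2>32/\epsilon$. Take $K$ groups of $N$ users and $K$ groups of $N$ items, and let each user group rate every item group except its own. Then $D=\Delta=(K-1)N$, $\mu_1=(K-1)^2N^2$, and $\mu_2=N^2$. Give half of the user groups reliability 1 and the others reliability 0. Then $\bar w^2=1/2$, and the hypotheses hold for large $N$.

On the block of reliable users, $A$ coincides with $M$ and has row sums $(\mu_1+\mu_2)/2$. Hence, for every outcome,
$$\frac{\|\hat w\|^2}n=\frac{\|A\|}{\mu_1}\ge\frac12\Big(1+\frac1{(K-1)^2}\Big),\qquad\text{while}\qquad\frac{\|w\|^2}n=\frac12 .$$
So $\mathrm{error}(\hat w)$ stays bounded away from zero as $N\to\infty$.

## 6. CONCLUSIONS

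We derived the reliability bound of Dalvi et al. from a count of paired walks and one inequality about rank-one approximation. As noted in [5], an error of order $1/D$ would remain even if all item qualities were known. Theorem 4.1 shows that their algorithm attains this order, up to logarithms, on good regular expanders with $\Delta^2\ge D$ and $\bar w$ bounded below. We leave open whether an equally short argument gives exponentially small item error on fixed graphs.
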